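# ON THE RATE THAT THE SMOOTHED BOOTSTRAP INHERITS FROM A LIMIT THEOREM

Claude

*Autonomous unpublished manuscript*

Convergence rates for the smoothed bootstrap have been derived for one class of statistics at a time. We show that they follow from the limit theorem alone. Let the data have a positive density on a cube. Suppose that a moment of a polynomially bounded statistic, or the distribution function of a centered estimator with a smooth, light-tailed limit law, converges at rate $n^{-c}$, uniformly over a $C^q$ neighborhood of that density. No form is assumed for the statistic, and no continuity of the limit as a function of the population. For any $\varepsilon>0$, the smoothed bootstrap then has error $O(n^{-\min(c,1/2)+\varepsilon})$, provided the density is smooth enough and the kernel is of high enough order. Asymptotic expansions yield higher-order accuracy in the same way. For infinitely differentiable densities, uniformity can be dropped outside a closed nowhere dense set. For moments, and for each finite degree of smoothness, we find the best exponent that a single resampling scheme can guarantee, and a bandwidth that attains it. If the rate is uniform over a Kolmogorov neighborhood, the unsmoothed bootstrap has worst-case exponent $\frac12\min(c,1)$, and is asymptotically efficient when $c>1$.

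*AMS 2020 subject classifications.* Primary 62G09; secondary 62G20, 41A27.

*Key words and phrases.* Asymptotic expansion, bandwidth, Berry–Esseen bound, bootstrap, efficiency, inverse theorem, pseudodensity, smoothing.

**1. Introduction.** Efron (1979) suggested resampling from a smoothed version of the empirical distribution, and Silverman and Young (1987) asked when this is worthwhile. Hall, DiCiccio and Romano (1989) answered by contrasting two cases. For smooth functions of means, smoothing brings no first-order gain. For the variance of a sample quantile, a kernel of order $r$ reduces the relative error from $n^{-1/4}$ to $n^{-r/(2r+1)}$. They proposed that in general the gain depends on whether local properties of the population matter. The smoothed bootstrap has since been analyzed for $L^1$ regression [De Angelis, Hall and Young (1993)], the Grenander estimator [Sen, Banerjee and Woodroofe (2010)] and stabilizing geometric statistics [Roycraft, Krebs and Polonik (2023)]; see also Tran, Ye, Ding and Han (2026). Each of these analyses uses the form of the statistic.

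Much less is known about a statistic of no particular form. The classical arguments [Bickel and Freedman (1981), Hall (1992)] have two ingredients. One is a limit theorem or expansion that is uniform in the population. The other is a modulus of continuity for its terms, regarded as functions of the population. Putter and van Zwet (1996) showed that pointwise convergence suffices outside a set of the first category, but their conclusion is consistency, without a rate. Subsampling [Politis and Romano (1994), Bickel, Götze and van Zwet (1997)] needs little more than a limit law, but its general guarantee is weak. If a probability converges at rate $n^{-c}$, subsamples of size $m$ have bias $O(m^{-c})$ and standard deviation $O\{(m/n)^{1/2}\}$, which balance at $n^{-c/(2c+1)}$. At the Berry–Esseen rate $c=\frac12$, this is $n^{-1/4}$.

Our main finding is that the second classical ingredient is a consequence of the first. Consider independent data with a sufficiently smooth positive density on a cube. The target may be the expectation of any polynomially bounded statistic, or the distribution of any estimator whose limit law is smooth and light-tailed. If the target converges at rate $n^{-c}$, uniformly over densities close to the true one in finitely many derivatives, then the smoothed bootstrap has error $O(n^{-\min(c,1/2)+\varepsilon})$. Thus the rate $n^{-1/2+\varepsilon}$ found for quantiles is shared by every such statistic that obeys a Berry–Esseen bound. Likewise, the existence of uniform Edgeworth expansions implies second-order accuracy for a Studentized statistic, even if the coefficients cannot be identified. If the limit theorem is known only pointwise, at each infinitely differentiable density, these rates still hold on an open dense set.

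We also determine how much smoothing can achieve in this generality. For expectations, and densities with $s$ derivatives, we find the exact exponent of the best guarantee available from any resampling scheme that is chosen without reference to the statistic. It has three regimes, and kernel smoothing attains it in each. When the limit theorem is uniform over a neighborhood that includes empirical distributions, so that the problem is not a local one, the unsmoothed bootstrap has worst-case exponent $\frac12\min(c,1)$. For $c>1$ it is efficient, and no regular smoothed version improves on it to first order. For $c\le1$ this can fail. All our exponents are determined up to factors $n^\varepsilon$, and for an individual statistic a direct analysis may do better.

The proofs develop a remark of Hall, DiCiccio and Romano (1989), that sampling characteristics remain well defined when the "density" takes negative values. We let it take complex values, and then apply Bernstein's method for inverse theorems of approximation theory [DeVore and Lorentz (1993)]. The closest precedents known to us concern a single coin. Nacu and Peres (2005) and Holtz, Nazarov and Peres (2011) showed that if an $f(p)$-coin can be simulated quickly from a $p$-coin, then $f$ is smooth. Hirano and Porter (2012) give a qualitative link between small bias and differentiability.

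Section 2 sets out the framework, Section 3 states the results and Section 4 proves them.

**2. The smoothed bootstrap.** Let $X_1,\dots,X_n$ be a random sample from $F$, with empirical distribution $\hat F_n$, and let $\mathcal U$ be a class of distributions containing $F$. Fix exponents $0=b_0<b_1<\dots<b_J<c$. We study sampling characteristics $\gamma_n$ that satisfy

$$
\Big|\gamma_n(G)-\sum_{j=0}^J n^{-b_j}a_j(G)\Big|\le Cn^{-c},\qquad n\ge1,\ G\in\mathcal U. \tag{2.1}
$$

When $J=0$ this is simply a limit theorem with a rate. Three kinds of characteristic are allowed.

*Case I: expectations.* Here $\gamma_n(G)=E_G(Y_n)$, where $Y_n$ is a measurable function of at most $Cn$ independent observations and $|Y_n|\le Cn^C$. Examples are the power of a test and the probability of selecting a given model. Another is the scaled variance $n^{2\alpha}\operatorname{var}(T_n)$ of a polynomially bounded statistic, for which $Y_n=\frac12n^{2\alpha}(T_n-T_n')^2$, with $T_n'$ an independent copy of $T_n$.

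*Case II: distribution functions.* Here $T_n$ estimates a real parameter $\theta(G)$, with $|\theta|\le C$ on $\mathcal U$, and for some $\alpha>0$,

$$
\gamma_n(G)=\gamma_n(G,x)=P_G[n^\alpha\{T_n-\theta(G)\}\le x].
$$

We ask that (2.1) hold uniformly in $x$, and that for each integer $l\ge0$ and all $j$, $x$ and $G\in\mathcal U$,

$$
|(\partial/\partial x)^l a_j(G,x)|\le C_l,\qquad |a_j(G,x)-I(j=0,\,x\ge0)|\le C_l(1+|x|)^{-l}. \tag{2.2}
$$

The limit need not be normal, and $\alpha$ need not equal $\frac12$.

*Case III: Studentized distribution functions.* Here $\gamma_n(G,x)=P_G[n^\alpha\{T_n-\theta(G)\}/S_n\le x]$ satisfies (2.1) and (2.2), where $S_n$ is a positive statistic with $P_G(S_n<1/C)\le Cn^{-c}$. We also ask that $T_n$ satisfy the conditions of Case II, with the same $c$ and its own coefficients.

We say that *the expansion holds on* $\mathcal U$ if the conditions of one of these cases are met. None of them requires continuity of $a_j$ or $\theta$ in $G$. Let $b$ be the least $b_j$ for which $a_j$ depends on $G\in\mathcal U$, with $b=c$ if there is none. Thus $b>0$ means that the statistic is asymptotically pivotal.

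Resampling from an estimate $\hat G$ of $F$ incurs the error

$$
\operatorname{err}(\hat G)\equiv|\gamma_n(\hat G)-\gamma_n(F)|,
$$

where in Cases II and III we take the supremum over $x$. The definition of $\theta$ outside $\mathcal U$ is immaterial. Call a sequence of events *negligible* if its probability decreases faster than every power of $n$. Write $Z_n\prec r_n$ if $\{|Z_n|>n^\varepsilon r_n\}$ is negligible for each $\varepsilon>0$. This implies that $Z_n=O(n^\varepsilon r_n)$ almost surely.

For kernel smoothing we take the sample space to be $\mathcal I=[0,1]^d$, and identify distributions with their densities. Write $\|\cdot\|_{(s)}$ for the norm of the Hölder space $C^s(\mathcal I)$. For integer $s$ it is the largest supremum norm of the derivatives of order at most $s$. A *kernel of order* $s$ is a function $K_h(x,y)$ on $\mathcal I^2$ with the following properties. It vanishes for $|x-y|>h$, its $x$-derivatives of each order $i\ge0$ are $O(h^{-d-i})$, and $\int K_h(x,y)P(y)\,dy=P(x)$ for all polynomials $P$ of degree less than $s$. The equivalent kernel of a local polynomial fit with a smooth, compactly supported window is an example. Away from the boundary it is an ordinary convolution kernel. Put

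$$
\tilde f_h(x)\equiv n^{-1}\sum_{i=1}^nK_h(x,X_i),\qquad \hat f_h\equiv\tilde f_h+1-\int\tilde f_h .
$$

If $\hat f_h$ is anywhere negative, which in our setting is a negligible event, replace it by the uniform density. The estimate $\gamma_n(\hat f_h)$ can then be computed by ordinary resampling.

In Case I the integral $\gamma_m(g)=\int Y_m\prod g(x_i)\,dx$ is defined for any *pseudodensity* $g$, by which we mean an integrable complex function with $\int g=1$. These enter only in the proofs, but they explain the results. Along a line $g=f+zV$, the function $\gamma_m$ is a polynomial whose degree is of order $m$. However, it remains polynomially bounded for complex $z$ of size $m^{-1/2}$, and so on that scale it behaves like a polynomial of degree $\log m$. A difference $\gamma_{2m}-\gamma_m$ of size $m^{-c}$ therefore has slope at most about $m^{1/2-c}$. A likelihood ratio bound would give only $m^{1/2}$, even for bounded $Y_m$.

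**3. Results.** Let $q\ge0$ be an integer and let $s>q$. We assume that $F$ has a density $f$ on $\mathcal I$, and that

$$
f\ge1/C,\qquad \|f\|_{(s)}\le C,\qquad \mathcal U=\{\text{densities } g\in C^s:\ \|g-f\|_{(q)}\le1/C\}. \tag{3.1}
$$

Take a kernel of order $s$ and a bandwidth $h=n^{-\lambda}$, where $0<\lambda<1/(2q+d)$. Put

$$
\rho\equiv h^s+(nh^{d/2})^{-1/2},\qquad \delta\equiv h^{s-q}+(nh^{2q+d})^{-1/2}.
$$

THEOREM 3.1. *Under these conditions, if the expansion holds on $\mathcal U$, then*

$$
\operatorname{err}(\hat f_h)\prec\rho^{2c}+n^{-b}\delta. \tag{3.2}
$$

*The bound is uniform over all densities and statistics that satisfy the conditions with the same constants.*

With $h=n^{-1/(2s+d)}$, the theorem gives

$$
\operatorname{err}(\hat f_h)\prec n^{-2cs/(2s+d)}+n^{-b-(s-q)/(2s+d)}. \tag{3.3}
$$

For large $s$ the error is therefore $O(n^{-\min(c,\,b+1/2)+\varepsilon})$ almost surely. A Berry–Esseen bound has $c=\frac12$, and yields $n^{-1/2+\varepsilon}$. A one-term Edgeworth expansion of a pivot has $b=\frac12$ and $c=1$, and yields $n^{-1+\varepsilon}$. Under the same conditions the unsmoothed bootstrap need not be consistent, as is seen by letting $Y_n$ indicate a tie in the sample.

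The bound carries over to confidence limits. Let $r_n$ be $n^\varepsilon$ times the right side of (3.2), and let $\hat x$ be the $\beta$-quantile of $\gamma_n(\hat f_h,\cdot)$. Outside a negligible event, $\hat x$ lies between the true quantiles of levels $\beta\pm r_n$. The jumps of $\gamma_n(f,\cdot)$ are $O(n^{-c})$. Hence the lower limit $T_n-n^{-\alpha}S_n\hat x$ has coverage $\beta+O(r_n)$, where $S_n=1$ in Case II.

As an illustration, let $\gamma_n$ be $n$ times the variance of a sample quantile on $[0,1]$. Lemma 4.1 of Hall, DiCiccio and Romano (1989) shows that $\gamma_n$ is within $O(n^{-1/2})$ of its limit, uniformly over densities with a given Lipschitz constant and positive lower bound. This is Case I with $c=\frac12$ and $q=1$. Without using the form of the limit, (3.3) gives the exponent $(s-1)/(2s+1)$, against $s/(2s+1)$ from their direct calculation.

Limit theorems are often stated for one population at a time. Such statements suffice at most populations. Give the positive $C^\infty$ densities on $\mathcal I$ the topology of uniform convergence of every derivative, and let $\mathcal O$ be an open set of them.

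THEOREM 3.2. *Fix the statistics and the exponents. Suppose that the expansion holds at each $f\in\mathcal O$, with constants that may depend on $f$, and define $b$ relative to $\mathcal O$. For each $\varepsilon>0$ there is an open dense subset of $\mathcal O$ at every point $f$ of which*

$$
\operatorname{err}(\hat f_h)=O(n^{-\min(c,\,b+1/2)+\varepsilon})\quad\text{almost surely},
$$

*provided the kernel has order $r\ge r_0(f,\varepsilon)$ and $h=n^{-1/(2r+d)}$.*

Some exceptional set is unavoidable; compare Beran (1997). For $d=1$, the statistic $Y_n=I(\bar X\le\frac12)$ satisfies (2.1) at each $f$, with $J=0$ and $c=\frac12$. Yet at the uniform density, $\gamma_n(\hat f_h)$ has a nondegenerate limit law.

We next ask whether any other way of resampling could offer a better guarantee. A *resampling scheme* is any rule, possibly randomized, that assigns a probability distribution $\hat G$ on $\mathcal I$ to the sample. Let $\mathcal R_n(\hat G)$ be the supremum of $E\{\operatorname{err}(\hat G)\}$ over all $f$ satisfying (3.1) and all sequences of statistics satisfying Case I on $\mathcal U$, with $J=0$ and given $c$ and $C$. Put

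$$
e_0\equiv\min\Big(\frac{s-q}{2s+d},\ \frac{2cs}{4cs+2q+d},\ \frac{4cs}{4s+d}\Big),\qquad \lambda_0\equiv\frac{e_0}{\min(2cs,\,s-q)}.
$$

THEOREM 3.3. *Let $\varepsilon>0$. If $h=n^{-\lambda_0}$, then $\mathcal R_n(\hat f_h)=O(n^{-e_0+\varepsilon})$ for every $C$. Conversely, if $C$ is sufficiently large, depending on $\varepsilon$, then for all large $n$ every resampling scheme has $\mathcal R_n(\hat G)\ge n^{-e_0-\varepsilon}$.*

The three entries in $e_0$ are smallest, respectively, in the three ranges

$$
\lambda_0=\begin{cases}1/(2s+d), & s-q\le2cs,\\ 1/(4cs+2q+d), & 2cs\le s-q\le2cs+d/4,\\ 2/(4s+d), & s-q\ge2cs+d/4.\end{cases} \tag{3.4}
$$

When $c\ge\frac12$, therefore, the usual order of bandwidth for density estimation is optimal. Slower limit theorems call for undersmoothing once $s>q/(1-2c)$. In all cases $e_0\to\min(c,\frac12)$ as $s\to\infty$.

The continuity that underlies these results is not tied to kernels or to the cube. Let $\mathcal V$ be a normed space of real functions on any measure space, with $\int v^2\le\|v\|^2$. Let $F_v$ have density $v^2/\int v^2$, and let $F=F_{v_0}$, where $\int v_0^2=1$. Such densities may vanish, or have unbounded support.

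THEOREM 3.4. *Suppose that the expansion holds on $\{F_v:\|v-v_0\|\le\eta\}$, where $0<\eta\le\frac14$. Then for these $v$ and each $\varepsilon>0$, uniformly in $x$ in Cases II and III,*

$$
|a_j(F_v)-a_j(F)|\le C_\varepsilon\|v-v_0\|^{\min\{2(c-b_j),\,1\}-\varepsilon}.
$$

*Consequently, any estimator with $\|\hat v-v_0\|\prec n^{-\kappa}$, where $0<\kappa\le\frac12$, has $\operatorname{err}(F_{\hat v})\prec n^{-2c\kappa}+n^{-b-\kappa}$.*

Finally we consider problems that are not local, in the sense that the expansion survives when the population is replaced by an empirical distribution. The sample space is now arbitrary. We assume that

$$
\{\hat F_n\notin\mathcal U\}\text{ is negligible, and } G\in\mathcal U\text{ whenever }|dG/dF-1|\le1/C. \tag{3.5}
$$

Any Kolmogorov neighborhood of a distribution on $\mathbb R^d$ qualifies. For bounded $\chi$ with $\int\chi\,dF=0$, let $dF_t$ be proportional to $(1+\frac12t\chi)^2dF$. This path has score $\chi$.

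THEOREM 3.5. *If (3.5) holds and the expansion holds on $\mathcal U$, then*

$$
\operatorname{err}(\hat F_n)\prec n^{-(b+c)/2}+n^{-b-1/2}. \tag{3.6}
$$

*If also $c>1$, and $x$ is fixed in Cases II and III, there is $\psi\in L^2(F)$ with mean zero such that*

$$
\gamma_n(\hat F_n)-\gamma_n(F)=n^{-1}\sum_{i=1}^n\psi(X_i)+o_p(n^{-1/2}), \tag{3.7}
$$

$$
n^{1/2}\{\gamma_n(F_{t/\sqrt n})-\gamma_n(F)\}\to t\int\psi\chi\,dF\quad\text{for all } t \text{ and }\chi. \tag{3.8}
$$

By (3.7), (3.8) and the convolution theorem [van der Vaart (1998), Theorem 25.20], no regular estimator has smaller asymptotic variance than the unsmoothed bootstrap. On $\mathbb R^d$ this remains true if regularity is required only along smooth $\chi$, since these are dense. The conclusion known for functions of means thus holds for every statistic covered by the theorem with $c>1$.

The exponent $c/2$ and the threshold $c=1$ are both sharp. Take

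$$
Y_n=\sum m^{-c}I(\text{two of }X_1,\dots,X_m\text{ coincide}),
$$

where the sum is over powers of two with $m\le n$. Case I holds, with $J=0$, on the class of all distributions on the line. If $F$ is continuous, then $\gamma_n(F)=0$, and resampling from any continuous distribution is exact. The term with $n^{1/2}\le m<2n^{1/2}$ shows that $\gamma_n(\hat F_n)$ exceeds a positive multiple of $n^{-c/2}$.

**4. Technical details.** The constant $C$ may change from line to line. It depends on the constants in our assumptions and on fixed numbers such as $p$ and $\tau$ below, but never on $m$, $n$, $x$ or $G$. We write $\|Z\|_p=(E|Z|^p)^{1/p}$.

The first lemma converts smallness on a real interval into smallness of derivatives.

LEMMA 4.1. *Let $Q$ be analytic and bounded by $\Lambda$ on $|z|\le4R$, with a zero of order at least $p\ge1$ at the origin. Let $\kappa>0$, and let $L\ge p$ be an integer with $4^{-L}\Lambda\le\kappa$. Suppose that $|Q|\le\kappa$ on a subset of $[0,R]$ that comes within $R/(4L^2)$ of every point of $[0,R]$. Then*

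$$
|Q(t)|\le5\kappa(2L^2t/R)^p,\qquad0\le t\le R.
$$

PROOF. We may take $R=1$. Let $P$ be the Taylor polynomial of $Q$ of degree $L$. By Cauchy's estimates,

$$
|Q(t)-P(t)|\le\Lambda\sum_{i>L}(t/4)^i\le\kappa t^p,\qquad0\le t\le1.
$$

Markov's inequality for polynomials of degree at most $L$ states that $\|P'\|\le2L^2\|P\|$, in the supremum norm on $[0,1]$. Since $|P|\le2\kappa$ on the given subset, $\|P\|\le2\kappa+\frac12\|P\|$, and so $\|P\|\le4\kappa$. Applying Markov's inequality $p$ times gives $|P(t)|\le\|P^{(p)}\|t^p\le4\kappa(2L^2t)^p$. □

Say that a functional $a$ has *order* $\sigma>0$ on $\mathcal U$ if, for each $m\ge1$, there is a function $Y_m$ of $m$ observations with

$$
|Y_m|\le Cm^C,\qquad|E_G(Y_m)-a(G)|\le Cm^{-\sigma}\quad(G\in\mathcal U).
$$

The next lemma reduces all three cases to this notion. The difficulty in Cases II and III is that the centering $\theta(G)$ is unknown and is not assumed to be smooth.

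LEMMA 4.2. *If the expansion holds on $\mathcal U$, then for every small $\varepsilon>0$ the coefficient $a_j$ has order $c-b_j-\varepsilon$ on $\mathcal U$, with constants that do not depend on $x$. For given $\varepsilon$, condition (2.2) is needed for only finitely many $l$.*

PROOF. The numbers $2^{-b_j}$ are distinct. Inverting their Vandermonde matrix gives constants $w_{ji}$ such that

$$
m^{b_j}\sum_{i=0}^Jw_{ji}\gamma_{2^im}(G)=a_j(G)+O(m^{b_j-c}). \tag{4.1}
$$

Taking $m=1$ shows that $a_j$ is bounded, so only large $m$ need concern us. In Case I, the left side of (4.1) is the mean of a polynomially bounded function of $O(m)$ observations, and the lemma follows. Case II is Case III with $S_n=1$, and we now treat the latter. Fix a small $\tau>0$ and an integer $l\ge2+c/\tau$. All copies of statistics below are computed from separate observations.

We first construct a nearly unbiased estimator of $\theta=\theta(G)$. Let $A$ be the median of $\lceil m^\tau\rceil$ copies of $T_m$, moved to the nearest point of the interval $[-C,C]$ that contains $\theta$. For large $m$, each copy is within $\frac12m^{\tau-\alpha}$ of $\theta$ with probability at least $\frac34$. By Hoeffding's inequality, $|A-\theta|\le\frac12m^{\tau-\alpha}$ except with probability at most $\exp(-m^\tau/8)$.

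Let $W_m$ be another copy of $T_m$, moved to the nearest point of $[A-m^{\tau-\alpha},A+m^{\tau-\alpha}]$. Condition on a value of $A$ outside the exceptional event. Then $m^\alpha(W_m-\theta)$ is $m^\alpha(T_m-\theta)$ moved into an interval $[-u,v]$, where $\frac12m^\tau\le u,v\le\frac32m^\tau$. By (2.1) and (2.2) for the non-Studentized statistic, its mean is

$$
\int_{-u}^v\big[I(y\ge0)-P\{m^\alpha(T_m-\theta)\le y\}\big]dy=\sum_jm^{-b_j}\mu_j(G)+O(m^{\tau-c}),
$$

where the $\mu_j$ are integrals over the whole line and do not depend on $A$ or $m$. Hence

$$
E(W_m)=\theta+\sum_jm^{-\alpha-b_j}\mu_j(G)+O(m^{\tau-\alpha-c}).
$$

Choose constants $w_0,\dots,w_{J+1}$ with $\sum w_i=1$ and $\sum w_i2^{-i(\alpha+b_j)}=0$ for every $j$. Then $W\equiv\sum w_iW_{2^im}$ has mean $\theta'=\theta+O(m^{\tau-\alpha-c})$, and $\|W-\theta\|_l=O(m^{\tau-\alpha})$. Let $\Theta$ be the average of $\lceil m^{6\tau}\rceil$ copies of $W$. The Marcinkiewicz–Zygmund inequality gives

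$$
E(\Theta)=\theta',\qquad\|\Theta-\theta'\|_l=O(m^{-\alpha-2\tau}). \tag{4.2}
$$

Next let $\Psi$ be the integral from $-\infty$ of an infinitely differentiable, compactly supported function whose integral is one and whose moments of orders $1,\dots,l-1$ vanish. Define the random function

$$
\varphi(t)\equiv\Psi\big[m^\tau\{x-m^\alpha(T_m-t)/\max(S_m,1/C)\}\big].
$$

Its $i$th derivative is $O(m^{i(\alpha+\tau)})$. By (2.1), (2.2) and Taylor's theorem,

$$
E\{\varphi(\theta)\}=\int\gamma_m(G,x-m^{-\tau}y)\Psi'(y)\,dy+O(m^{-c})=\sum_jm^{-b_j}a_j(G,x)+O(m^{-c}).
$$

We estimate the Taylor polynomial of $\varphi$ without bias from copies $\Theta_0,\dots,\Theta_{l-1}$ of $\Theta$, a device familiar from the estimation of smooth functionals [for example, Koltchinskii and Li (2023)]. Put

$$
Y\equiv\sum_{i=0}^{l-1}\frac{\varphi^{(i)}(\Theta_0)}{i!}(\Theta_1-\Theta_0)\cdots(\Theta_i-\Theta_0).
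$$

Given $\varphi$ and $\Theta_0$, the mean of $Y$ is $\varphi(\theta')+O\{(m^{\alpha+\tau}|\theta'-\Theta_0|)^l\}$. By (4.2), the remainder has mean $O(m^{-\tau l})=O(m^{-c})$. Also $|\varphi(\theta')-\varphi(\theta)|=O(m^{2\tau-c})$. Therefore

$$
E(Y)=\sum_jm^{-b_j}a_j(G,x)+O(m^{2\tau-c}).
$$

The statistic $Y$ does not involve $G$, is bounded by $Cm^C$, and uses $O(m^{1+7\tau})$ observations. Combining its versions for $m,2m,\dots,2^Jm$ as in (4.1), we see that $a_j(\cdot,x)$ has order $(c-b_j-2\tau)/(1+7\tau)$. It remains to take $\tau$ small. □

Two consequences will be used repeatedly. First, if $a$ has order $\sigma$, put $D_1(G)=E_G(Y_1)$ and $D_m(G)=E_G(Y_m-Y_{m/2})$ for $m=2,4,8,\dots$. With sums over $m$ always restricted to powers of two,

$$
a=\sum_mD_m\ \text{ and }\ |D_m|\le Cm^{-\sigma}\ \text{ on }\mathcal U,\qquad D_m(G)=\int H_m\,dG^m,\quad|H_m|\le Cm^C. \tag{4.3}
$$

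Second, whenever $\hat G\in\mathcal U$,

$$
|\gamma_n(\hat G)-\gamma_n(F)|\le Cn^{-c}+\sum_{j:\,b_j\ge b}n^{-b_j}|a_j(\hat G)-a_j(F)|. \tag{4.4}
$$

In Cases II and III, take a grid of mesh $n^{-c}$ on $[-n^c,n^c]$. The increments of $\gamma_n(F,\cdot)$ between grid points, and its tails beyond the grid, are $O(n^{-c})$. By monotonicity, $\operatorname{err}(\hat G)$ exceeds the maximum of the left side of (4.4) over the grid by at most $Cn^{-c}$. A union bound over these $O(n^{2c})$ points preserves $\prec$. It is therefore enough to bound each $a_j$ for fixed $x$, with constants free of $x$.

PROOF OF THEOREM 3.1. We show that any functional of order $\sigma$ on $\mathcal U$ satisfies

$$
a(\hat f_h)-a(f)\prec\rho^{2\sigma}+\delta. \tag{4.5}
$$

Since $\rho\ge n^{-1/2}$, we have $n^{-c}\le\rho^{2c}$ and $n^{-b_j}\rho^{2(c-b_j-\varepsilon)}\le n^\varepsilon\rho^{2c}$. Thus (3.2) follows from (4.5), (4.4) and Lemma 4.2.

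Write the estimator, before any correction for negativity, as $f+B+\Delta$, where $B$ is nonrandom and $E(\Delta)=0$. Then $\int B=\int\Delta=0$. Subtracting from $f$ its Taylor polynomial at $x$, which the kernel reproduces, shows that $\|B\|_{(i)}\le Ch^{s-i}$ for $i=0,q$. Put $\nu=(nh^d)^{-1/2}\log n$, and let $\mathcal E$ be the event that $\|\Delta\|_{(i)}\le h^{-i}\nu$ for $i=0,q$. The complement of $\mathcal E$ is negligible. This follows from Bernstein's inequality on a grid of polynomial size, because $nh^d$ is a positive power of $n$ and $\|\Delta\|_{(q+1)}\le Ch^{-d-q-1}$.

Put $V=(B+\Delta)I(\mathcal E)$. Then $\|V\|_{(q)}\le C\delta\log n$. For a suitable $C_1\ge1$, the function $f+tV$ is therefore a positive member of $\mathcal U$ whenever $0\le t\le(C_1\delta\log n)^{-1}$. For large $n$ this range includes $t=1$, and $\hat f_h=f+V$ on $\mathcal E$.

Fix an integer $p\ge1$, and for complex $z$ define

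$$
Q(z)\equiv E\big[\{D_m(f+zV)-D_m(f)\}^{2p}\big].
$$

This is a polynomial with a zero of order at least $2p$ at the origin. Let $M=2pm$, and let $H$ be the $2p$-fold tensor power of $H_m-D_m(f)$. Since $f+zV$ is a pseudodensity,

$$
Q(z)=\int H(x_1,\dots,x_M)\,E\Big\{\prod_{i=1}^M(f+zV)(x_i)\Big\}dx .
$$

Write $\langle u,v\rangle=\int uv/f$, and let $(\Delta',V')$ be an independent copy of $(\Delta,V)$. Since $\int V=0$, we have $\langle f+zV,f+\bar zV'\rangle=1+|z|^2\langle V,V'\rangle$. The Cauchy–Schwarz inequality, with weight $\prod f(x_i)$, gives

$$
|Q(z)|^2\le Cm^CE\big\{(1+|z|^2\langle V,V'\rangle)^M\big\}\le Cm^CE\exp\big(M|z|^2|\langle V,V'\rangle|\big). \tag{4.6}
$$

For nonrandom $u$, the variable $\langle\Delta,u\rangle$ is an average of $n$ independent centered terms bounded by $C\|u\|_{(0)}$, because $\int|K_h(x,y)|\,dx\le C$. By Hoeffding's lemma, $E\exp(y|\langle\Delta,u\rangle|)\le2\exp(Cy^2\|u\|_{(0)}^2/n)$ for $y>0$. Now

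$$
|\langle V,V'\rangle|\le\langle B,B\rangle+|\langle B,\Delta'\rangle|+|\langle\Delta,V'\rangle|,\qquad\|V'\|_{(0)}\le C(h^s+\nu).
$$

Integrating first over $\Delta$ and then over $\Delta'$, we obtain

$$
E\exp(y|\langle V,V'\rangle|)\le4\exp\{Cyh^{2s}+Cy^2(h^s+\nu)^2/n\}. \tag{4.7}
$$

Since $h^{2s}\le\rho^2$ and $(h^s+\nu)n^{-1/2}\le2\rho^2\log n$, the right side of (4.7) is bounded as long as $y\rho^2\log n$ is bounded.

Define $R$ by $R^{-1}=C_1(m^{1/2}\rho+\delta)\log n$. By (4.6) and (4.7), $|Q(z)|\le Cm^C$ for $|z|\le4R$. By (4.3), $|Q(t)|\le Cm^{-2p\sigma}$ for $0\le t\le\max(R,1)$. If $R\ge1$, Lemma 4.1 applies with $L=O(\log2m)$ and gives

$$
\|D_m(f+V)-D_m(f)\|_{2p}=Q(1)^{1/(2p)}\le Cm^{-\sigma}(\log2m)^2(m^{1/2}\rho+\delta)\log n.
$$

If $R<1$, the same bound is immediate. Sum it over $m\le\rho^{-2}$, noting that $\rho^{-2}\le n$ and $\rho\le\delta$. By (4.3), the terms with $m>\rho^{-2}$ contribute at most $C\rho^{2\sigma}$. Hence

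$$
\|a(f+V)-a(f)\|_{2p}\le C(\log n)^4(\rho^{2\sigma}+\delta).
$$

As $p$ is arbitrary, (4.5) follows. □

PROOF OF THEOREM 3.2. We use a category argument, as Putter and van Zwet (1996) did for consistency. We may assume that $\varepsilon$ is small. Let $l$ be the largest index in (2.2) needed by Lemma 4.2, with $\varepsilon/2$ in place of $\varepsilon$. Let $\mathcal O_N$ be the set of $f\in\mathcal O$ at which the conditions hold with $C,C_0,\dots,C_{l+1}$ all at most $N$.

We claim that the conditions, with (2.2) up to index $l$, hold with constant $N$ on the closure of $\mathcal O_N$ in $\mathcal O$. Let $f_i\in\mathcal O_N$ converge to $f\in\mathcal O$. For each $n$, the law of the sample converges in total variation. Along a subsequence the $a_j(f_i)$ converge. In Cases II and III we may arrange, by the Arzelà–Ascoli theorem, that they converge locally uniformly in $x$ with $l$ derivatives, and also that $\theta(f_i)\to\theta_*$. The inequalities pass to the limit. For distribution functions they do so first at continuity points, and then everywhere by right continuity. Under $f$, the estimator $T_n$ converges in probability to both $\theta_*$ and $\theta(f)$, so these are equal. Since asymptotic expansions are unique, the limiting coefficients are the $a_j(f)$. This proves the claim.

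The closures cover $\mathcal O$, which is an open subset of a complete metric space. By Baire's theorem, the union of their interiors is open and dense. For $f$ in this union there are $q$ and $\eta>0$ such that the conditions hold uniformly over the $C^\infty$ densities $g$ with $\|g-f\|_{(q)}\le\eta$. The proof of (4.5) used only the densities $f+tV$, which are infinitely differentiable when $f$ is. Hence (3.3) holds with $s=r$, for every $r>q$, apart from a factor $n^{\varepsilon/2}$. It remains to take $r$ large. □

PROOF OF THEOREM 3.3. Put

$$
U_1\equiv h^{2cs}+h^{s-q},\qquad U_2\equiv(nh^{d/2})^{-c}+(nh^{2q+d})^{-1/2}.
$$

In each range of (3.4), substitution shows that $U_1$ and $U_2$ are both of exact order $n^{-e_0}$ when $\lambda=\lambda_0$, and that

$$
1/(2s+d)\le\lambda_0<1/\max(2q+d,\,2s).
$$

The error never exceeds $Cn^C$, so the upper bound follows from Theorem 3.1.

For the lower bound, we show that a scheme must either miss fine detail in the density or reproduce noise. Derumigny and Schmidt-Hieber (2023) study trade-offs of this kind. The sample size $n/\sqrt k$ that appears below also occurs in the sample amplification problem of Axelrod, Garg, Han, Sharan and Valiant (2022).

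Fix $\lambda$ slightly larger than $\lambda_0$, so that $1/(2s+d)<\lambda<1/\max(d,2s)$, and fix $0<\tau<\min(c,\lambda d/2)$. Let $h\sim n^{-\lambda}$ be the reciprocal of an integer, and partition $\mathcal I$ into $k=h^{-d}$ cubes $\mathcal I_j$ of side $h$. Take a nonzero $C^\infty$ function $\phi$, supported in the interior of $\mathcal I$, with $|\phi|\le1$, that is orthogonal to all polynomials of degree at most $q$. Let $\phi_j$ be $\phi$ transferred to $\mathcal I_j$ by translating and scaling its argument. For $\omega\in\{-1,1\}^k$, let $F_\omega$ have density $f_\omega=1+h^s\sum\omega_j\phi_j$. These densities satisfy (3.1), and

$$
\int\phi_j\,dF_\omega=\omega_j\beta/k,\qquad\beta\equiv h^s\int\phi^2 .
$$

Two families of statistics give lower bounds for $\mathcal R\equiv\mathcal R_n(\hat G)$, valid for each $\omega$. If $m\le n$ and $\mathcal A$ is an event determined by $m$ observations, then $Y_N=m^{-c}I(\mathcal A)I(N\ge m)$ satisfies Case I. Therefore

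$$
\mathcal R\ge m^{-c}E_\omega|\hat G^m(\mathcal A)-F_\omega^m(\mathcal A)|. \tag{4.8}
$$

Next let $u$ be either $h^{-q}\sum\omega_j\phi_j$ or $h^{-q}k\phi_j$. By Taylor's theorem, $|\int\phi_jg|\le Ch^{d+q}\|g\|_{(q)}$, so $\int ug$ is bounded on $\mathcal U$. Also $|u|\le n^2$. Thus $Y_N=n^{-\tau}u(X_1)I(N\ge n^{\tau/c})$ satisfies Case I, with $C$ depending on $\tau$, and

$$
\mathcal R\ge n^{-\tau}E_\omega\Big|\int u\,d(\hat G-F_\omega)\Big|. \tag{4.9}
$$

Now let $\omega$ be uniformly distributed, and put $y_j=\int\phi_j\,d\hat G$ and $W=\sum\omega_jy_j$.

Suppose first that $P(W<\beta/2)\ge\frac18$, and choose $\omega$ for which this holds conditionally. By (4.9), $\mathcal R\ge n^{-\tau}h^{-q}\beta/16$. Let $m=\lceil64\beta^{-2}\rceil$, which is at most $n$ for large $n$. Let $\mathcal A$ be the event that the average of $\sum\omega_j\phi_j$ over $m$ observations exceeds $3\beta/4$. By Chebyshev's inequality, $F_\omega^m(\mathcal A)\ge\frac34$, while $\hat G^m(\mathcal A)\le\frac14$ when $W<\beta/2$. So (4.8) gives $\mathcal R\ge m^{-c}/16$. Together these bounds give $\mathcal R\ge n^{-\tau}U_1/C$.

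Suppose instead that $P(W\ge\beta/2)>\frac78$. Given the data and any auxiliary randomization, the $\omega_j$ are independent. Their conditional means $\pi_j$ satisfy

$$
2\tanh^{-1}\pi_j=\sum_{i=1}^n\log\frac{1+h^s\phi_j(X_i)}{1-h^s\phi_j(X_i)}.
$$

Under each $F_\omega$, the summands are $O(h^s)$, and the sum has mean and variance $O(nh^{2s}/k)=o(1)$. By Bernstein's inequality, $\max|\pi_j|\le h^s(n/k)^{1/2}\log n$ with probability tending to one.

Conditionally, and independently for each $j$, couple $\omega_j$ with a fair sign $\omega_j'$ so that $E|\omega_j-\omega_j'|=|\pi_j|$. Then $\sum\omega_j'y_j\le0$ with probability at least $\frac12$, and $|\sum(\omega_j-\omega_j')y_j|\le4\sum|\pi_jy_j|$ with probability at least $\frac34$. Hence $W\le4\sum|\pi_jy_j|$ with probability at least $\frac14$. It follows that, for large $n$,

$$
P\Big(\sum|y_j|\ge k^{1/2}t\Big)\ge\tfrac19,\qquad t\equiv\frac{\int\phi^2}{8n^{1/2}\log n}. \tag{4.10}
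$$

Since $\lambda>1/(2s+d)$, we have $\beta=o(k^{1/2}t)$. Thus $E\sum|y_j-\omega_j\beta/k|\ge k^{1/2}t/10$. Choosing suitable $\omega$ and $j$ in (4.9), we find that

$$
\mathcal R\ge n^{-\tau}h^{-q}k^{1/2}t/10. \tag{4.11}
$$

It remains to detect the event in (4.10) by a test. Let $\xi(x)\in\mathbb R^{2k}$ have entries $\phi_j(x)$ and $I(x\in\mathcal I_j)-k^{-1}$. For any distribution $G$, let $\ell$ be the Euclidean length of $E_G(\xi)$, and let $\Sigma$ be the covariance matrix of $\xi$. This matrix is dominated by the second moment matrix of the functions $\phi_j$ and $I(\cdot\in\mathcal I_j)$, which is block diagonal, with $j$th block of trace at most $2G(\mathcal I_j)$. Hence

$$
\operatorname{tr}(\Sigma^2)\le4\sum G(\mathcal I_j)^2\le4(k^{-1}+\ell^2).
$$

Let $m=\lceil n^{1+\tau}k^{-1/2}\rceil$, so that $2m\le n$ for large $n$. Let $Z$ be the inner product of the averages of $\xi$ over two independent samples of size $m$. Then

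$$
E_G(Z)=\ell^2,\qquad\operatorname{var}_G(Z)\le2\zeta\ell^2+\zeta^2,\qquad\zeta\equiv2(k^{-1/2}+\ell)/m.
$$

As $k\le n$, we have $\zeta=o(\ell^2+t^2)$ uniformly in $G$. The probability of $\mathcal A=\{Z>t^2/2\}$ therefore tends to one uniformly over $G$ with $\ell\ge t$. It tends to zero under $F_\omega$, for which $\ell=\beta k^{-1/2}=o(t)$. By (4.10), for some $\omega$ the distribution $\hat G$ has $\ell\ge t$ with probability at least $\frac19$. So (4.8) gives $\mathcal R\ge(2m)^{-c}/10$. With (4.11), this gives $\mathcal R\ge n^{-(c+2)\tau}U_2/C$.

In either case $\mathcal R\ge n^{-(c+2)\tau}\min(U_1,U_2)/C$. Taking $\tau$ and $\lambda-\lambda_0$ small completes the proof. □

PROOF OF THEOREM 3.4. Let $a$ have order $\sigma$, and let $\|w\|=1$. For complex $z$ with $|z|\le\frac14$,

$$
\operatorname{Re}\int(v_0+zw)^2\ge\tfrac12,\qquad\int|v_0+zw|^2\le\operatorname{Re}\int(v_0+zw)^2+2|z|^2.
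$$

The pseudodensity $(v_0+zw)^2/\int(v_0+zw)^2$ therefore has $L^1$ norm at most $1+4|z|^2$. So $Q(z)=D_m(F_{v_0+zw})-D_m(F)$ is analytic and bounded by $Cm^C$ for $|z|\le\eta m^{-1/2}$. Apply Lemma 4.1 with $p=1$ and $R=\frac14\eta m^{-1/2}$, and use (4.3) for $t>R$. This gives

$$
|D_m(F_{v_0+tw})-D_m(F)|\le Cm^{-\sigma}\min\{1,\ m^{1/2}(\log2m)^2t\},\qquad0\le t\le\eta. \tag{4.12}
$$

The sum over $m$ is $O(t^{\min(2\sigma,1)-\varepsilon})$. The two assertions now follow from Lemma 4.2 and (4.4). □

PROOF OF THEOREM 3.5. This time the complex variable is the reciprocal of the sample size. Let $a$ have order $\sigma$, fix an integer $p\ge1$, and let $M=2pm$. Let $H$ be the $2p$-fold tensor power of $H_m-D_m(F)$. Grouping $M$-tuples of sample indices by their pattern of ties, we find that $E[\{D_m(\hat F_N)-D_m(F)\}^{2p}]=Q(1/N)$, where

$$
Q(z)\equiv\sum_\Pi\mu_\Pi\,z^{M-|\Pi|}\prod_{i<|\Pi|}(1-iz).
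$$

Here $\Pi$ ranges over the partitions of $\{1,\dots,M\}$, and $|\Pi|$ is the number of blocks. The coefficient $\mu_\Pi$ is the mean of $H$ when its arguments are equal within blocks, and independent with law $F$ across blocks.

Building a partition one element at a time shows that $\sum_\Pi|z|^{M-|\Pi|}\le\prod_{i<M}(1+i|z|)$. Hence

$$
|Q(z)|\le Cm^C\exp(M^2|z|).
$$

By (4.3) and (3.5), $Q(1/N)\le Cm^{-2p\sigma}$ for all $N\ge m^2$. For fixed $m$, the variable $D_m(\hat F_N)$ is a $V$-statistic with bounded kernel, and so $Q(1/N)=O(N^{-p})$ as $N\to\infty$ [Serfling (1980), Chapter 5]. Thus $Q$ has a zero of order at least $p$ at the origin.

Take $L=O(\log2m)$ and $R=1/(C_2m^2)$, with $C_2$ a large integer. The points $1/N$ in $[0,R]$ have gaps at most $R^2\le R/(4L^2)$, so Lemma 4.1 applies. It gives

$$
\|D_m(\hat F_n)-D_m(F)\|_{2p}\le Cm^{1-\sigma}(\log2m)\,n^{-1/2},\qquad n\ge m^2, \tag{4.13}
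$$

the range $m^2\le n<C_2m^2$ being immediate. When $\hat F_n\in\mathcal U$, the terms with $m>n^{1/2}$ contribute at most $Cn^{-\sigma/2}$ to $a(\hat F_n)-a(F)$. Summing (4.13) over the other terms gives

$$
a(\hat F_n)-a(F)\prec n^{-\sigma/2}+n^{-1/2}. \tag{4.14}
$$

With Lemma 4.2 and (4.4), this proves (3.6).

Now let $c>1$. By (4.14) and Theorem 3.4, the terms of (2.1) with $j\ge1$ contribute $o_p(n^{-1/2})$ to (3.7) and $o(1)$ to (3.8), and so does the remainder. It is enough to treat $a=a_0$, which has some order $\sigma>1$. Let $\psi_m$ be the influence function of $D_m$ at $F$, and put

$$
D_m^\circ(G)\equiv D_m(G)-D_m(F)-\int\psi_m\,dG.
$$

For fixed $m$, the Hoeffding decomposition gives $E\{D_m^\circ(\hat F_N)^2\}=O(N^{-2})$. Letting $n\to\infty$ in (4.13) then shows that $\|\psi_m(X_1)\|_2\le Cm^{1-\sigma}\log2m$. Hence $\psi\equiv\sum\psi_m$ converges in $L^2(F)$, and

$$
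E\{D_m^\circ(\hat F_N)^2\}\le Cm^{-2\sigma}(\log2m)^2,\qquad N\ge m^2.
$$

The kernel of $D_m^\circ$ is polynomially bounded. We may therefore repeat the argument for (4.13), now with a zero of order two, to obtain

$$
\|D_m^\circ(\hat F_n)\|_2\le Cm^{2-\sigma}(\log2m)^3n^{-1},\qquad n\ge m^2.
$$

The sum of these bounds over $m\le n^{1/2}$ is $o(n^{-1/2})$. The terms with $m>n^{1/2}$ contribute $o_p(n^{-1/2})$ both to $a(\hat F_n)-a(F)$ and to $\int\psi\,d\hat F_n$. This proves (3.7).

Finally, the derivative of $D_m(F_t)$ at $t=0$ is $\int\psi_m\chi\,dF$. Apply (4.12) with $F$ as the underlying measure, $v_0=1$ and the supremum norm. The difference quotients are bounded by $Cm^{1/2-\sigma}(\log2m)^2$, which is summable over powers of two. By dominated convergence, $a(F_t)$ has derivative $\int\psi\chi\,dF$ at $t=0$, and (3.8) follows. □
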